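# How Many Sources Does Optimal Transport Select? Sparsity Laws under Random Target Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source domain adaptation by weighted optimal transport fits a convex combination of $J$ source distributions to $n$ target points. The fitted weights are observed to be sparse, although the objective does not reward sparsity. We prove that they are sparse once the masses $1/n$ of the target points are replaced by Dirichlet weights with parameter $\kappa\ge1$. Put $\nu=\kappa n$. For a fixed classifier and with high probability, the exact minimizer uses

- $O(\sqrt{\nu\log J})$ sources if the sources have bounded density ratios;
- $O(\nu^{k/(2k+2r)}\log\nu)$ sources if they belong to a $k$-parameter family whose log-densities are uniformly $C^r$ in the parameter;
- $O(\log^k\nu)$ sources if they belong to an analytic $k$-parameter family with an integrable envelope, such as rotated Gaussians.

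These bounds hold for every integrable cost, every feature dimension and every position of the target points. They hold uniformly over a class of classifiers at the price of its growth function. For $\kappa\le\sqrt n$ and a wide range of $J$ they are attained, the second up to the logarithm. Raw source samples are covered when the transport is entropically regularized. The random weights cannot be dropped from the first bound: with equal masses, $n$ overlapping sources can all be selected.

## 1 Introduction

In multi-source domain adaptation (MSDA), labelled data from several *source* domains are used to classify an unlabelled *target* sample. Turrisi et al. (2022) proposed to learn the classifier together with a convex combination of the sources, by minimizing a Wasserstein distance between joint distributions. Their method is called MSDA-WJDOT.

Much of its appeal comes from the behaviour of the weights. In the reported experiments most of them vanish, however many sources are offered, and the remaining ones are read as a list of the relevant domains. No penalty produces this effect, since the $\ell^1$ norm is constant on the simplex. Carathéodory's theorem only gives a minimizer with at most $n$ nonzero weights, which says nothing when there are fewer sources than target points. Sampling arguments give sparse *approximate* minimizers, but do not describe the zeros of the exact one.

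This leaves a basic question. How many sources does optimal transport select, and what determines that number?

**Contributions.** We answer this question for a randomly reweighted target. The central result, Theorem 3, bounds the support of the exact minimizer by the number of bits needed to describe a mixture of the sources approximately. Three laws follow from it.

| Sources | Number selected, at most | Worst case, at least |
|---|---|---|
| bounded density ratios | $\sqrt{\nu\log J}$ | $\sqrt{\nu\log J}$ |
| $C^r$ family, $k$ parameters | $\nu^{k/(2k+2r)}\log\nu$ | $\nu^{k/(2k+2r)}$ |
| analytic family, $k$ parameters | $\log^k\nu$ | $\log^k\nu$ |

The table omits constants and fixes the classifier and the confidence level. The precise assumptions are in Theorems 1, 2 and 4. The first law needs no smoothness, incoherence or well-specification. The other two do not depend on $J$, so a manifold of domains may be sampled arbitrarily densely.

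We also obtain bounds for entropic transport from raw samples (Corollary 1), and for reweighted maximum likelihood in mixtures that need not be Gaussian or analytic (Corollary 2).

**Notations.** $\Delta^J$ is the probability simplex in $\mathbb R^J$, and $\|\alpha\|_0$ is the number of nonzero entries of $\alpha$. For a nonnegative vector $a$ we write $|a|=\sum_j a_j$. For a finite signed measure $p$, we write $p(\psi)=\int\psi\,dp$, and $\|p\|$ is its total variation norm. The $C^r$ norm on $[0,1]^k$ is the maximum of the sup norms of the derivatives of order at most $\lceil r\rceil-1$ and of the $(r-\lceil r\rceil+1)$-Hölder seminorms of those of top order.

## 2 Optimal Transport and Source Weighting

**Optimal transport.** The sources $p_1,\dots,p_J$ are probability measures on a measurable space $\mathcal Z$, and $p_a=\sum_j a_jp_j$. In MSDA, $\mathcal Z=\mathcal G\times\mathcal Y$ is the product of the feature and label spaces. The target points $x_1,\dots,x_n$, with $n\ge8$, are arbitrary and fixed.

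Let $c_i(z)$ be the cost of sending $z$ to the $i$-th target point. We assume only that each $c_i$ is real-valued and integrable under each source. For target masses $b\in\Delta^n$ and $\gamma\ge0$, set

$$
W_\gamma(p,b)=\inf\Big\{\int\sum_i\pi_i\,(c_i+\gamma\log\pi_i)\,dp\ :\ \pi:\mathcal Z\to\Delta^n,\ \int\pi\,dp=b\Big\}.
$$

The case $\gamma=0$ is exact transport. For $\gamma>0$ this is entropic transport (Cuturi, 2013), up to a term that depends only on $b$.

**Weighted joint distribution transport.** Following Courty et al. (2017), a classifier $f$ defines the costs

$$
c_i(x,y)=\beta\|x-x_i\|^2+L(y,f(x_i)).\tag{1}
$$

MSDA-WJDOT minimizes $W_0(p_\alpha,b)$ over $\alpha\in\Delta^J$ and $f\in\mathcal H$, with $b_i=1/n$.

Our theorems allow any costs indexed by $f$. We assume that $\mathcal H$ produces a finite number $H$ of distinct tuples $(c_1,\dots,c_n)$. For (1), $H$ is at most the number of labellings of the target points by $\mathcal H$. A binary class of VC dimension $V$ has $H\le(n+1)^V$.

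**Random target weights.** We take

$$
b\sim\mathrm{Dirichlet}(\kappa,\dots,\kappa),\qquad\kappa\ge1,\qquad\nu=\kappa n.
$$

Each mass $1/n$ is perturbed by a relative amount of order $\kappa^{-1/2}$. The choice $\kappa=1$ is the Bayesian bootstrap (Rubin, 1981). For costs in $[0,1]$, the largest change of $W_0$ over all $\alpha$ and $f$ has expectation at most $\kappa^{-1/2}$.

Let $\hat\alpha_f$ be the minimizer of $\alpha\mapsto W_\gamma(p_\alpha,b)$ for the classifier $f$. If there are several, we take the one that minimizes $\xi\cdot\alpha$, where $\xi$ is an independent standard Gaussian vector. This choice is almost surely unique. We study

$$
s=\max_{f\in\mathcal H}\|\hat\alpha_f\|_0 .
$$

A bound on $s$ applies to the joint minimizer. It also applies to the optimal weights for a classifier at which a local search has stopped.

## 3 Sparsity of the Source Weights

We compare sources through a class of test functions. For $\gamma>0$ and $\varphi\in\mathbb R^n$, let

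$$
\pi_i^\varphi(z)=\frac{e^{(\varphi_i-c_i(z))/\gamma}}{\sum_l e^{(\varphi_l-c_l(z))/\gamma}}.
$$

Let $\mathcal T$ be the set of all products $\pi_i^\varphi\pi_{i'}^\varphi$, as $i,i',\varphi$ and $f$ vary. For $\gamma=0$, let $\mathcal T$ be the union of these sets over all positive regularization parameters.

Members of $\mathcal T$ take values in $(0,1]$, and the constant $1$ is a finite sum of members. A pointwise inequality between densities implies the same inequality on $\mathcal T$, whatever the cost.

### 3.1 Overlapping Sources

**Definition 1 (Overlap).** Let $B\ge1$ and $\delta\ge0$. The sources *$(B,\delta)$-overlap* if there are measures $0\le p_j^\circ\le p_j$, each of mass at least $1-\delta$, such that $p_j^\circ(\psi)\le B\,p_{j'}(\psi)$ for all $j,j'$ and all $\psi\in\mathcal T$.

Sources whose density ratios are at most $B$ satisfy this with $\delta=0$.

**Theorem 1 (Square-root law).** *Let $\gamma\ge0$, and suppose that the sources $(B,\delta)$-overlap. With probability at least $1-\eta$,*

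$$
s\le19\sqrt{B\nu\log(4JH/\eta)}+8\nu\delta .
$$

The parameter $\delta$ allows unbounded ratios. For example, take unit-covariance Gaussians in any dimension, with means at mutual distance at most $1$. Restrict $p_j$ to the set where $p_j\le Bp_{j'}$ for all $j'$. The Gaussian tail bound gives $\delta\le1/\nu$ for $\log B=\frac12+\sqrt{2\log(J\nu)}$. Hence $s\le\nu^{1/2+o(1)}$ when $J$, $H$ and $1/\eta$ are polynomial in $\nu$.

### 3.2 A Manifold of Sources

**Definition 2 (Smooth families).** Let $(p_\theta)_{\theta\in[0,1]^k}$ be probability measures on $\mathcal Z$, and let $M\ge1$.

- The family is *$(\rho,M)$-analytic*, with $0<\rho\le1$, if there is a measure $\lambda$ of mass at most $M$ with the following property. For every $\psi\in\mathcal T$, the function $\theta\mapsto p_\theta(\psi)$ extends holomorphically to the points of $\mathbb C^k$ within sup-distance $\rho$ of $[0,1]^k$, and has modulus at most $\lambda(\psi)$ there.
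- The family is *$(r,M)$-smooth*, with $r>0$, if $\|\theta\mapsto p_\theta(\psi)\|_{C^r}\le M\min_\theta p_\theta(\psi)$ for every $\psi\in\mathcal T$.

Both properties can be checked on densities $q_\theta(z)$. The first holds if the densities extend holomorphically in $\theta$ under an envelope of integral at most $M$. The second holds if $\|q_\cdot(z)\|_{C^r}\le M\min_\theta q_\theta(z)$ for all $z$. This is the case, for some $M$, when the log-densities are uniformly $C^r$ in $\theta$.

**Theorem 2 (Manifold laws).** *Let $\gamma\ge0$ and let $J$ be arbitrary. Each of the following bounds holds with probability at least $1-\eta$.*

*(a) If every source is a mixture of members of $K$ given $(\rho,M)$-analytic families, then*

$$
s\le C_kK\Big(\frac{\log(M\nu)}{\rho}\Big)^k+\frac{\log(H/\eta)}{\log\nu}.
$$

*(b) If the sources belong to one $(r,M)$-smooth family, then*

$$
s\le C_{k,r,M}\,\nu^{k/(2k+2r)}\log\nu+2\log(H/\eta).
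$$

In (a) the perturbation enters only through a logarithm. Taking $\kappa=n^{20}$ changes the target masses by a relative amount of order $n^{-10}$ and keeps the first term of order $\log^k n$.

### 3.3 The Coding Bound

Both theorems follow from one inequality.

**Theorem 3 (Coding bound).** *Let $\mathcal C$ be a finite set of finite signed measures, and let $\tau>0$ and $\omega\ge0$. Suppose that for every $a\in\mathbb R_+^J$ with $\frac12\le|a|\le2$ there is a random codeword $\bar p\in\mathcal C$ such that*

$$
p'=p_a+\tau(p_a-\bar p)
$$

*satisfies, for every $\psi\in\mathcal T$,*

$$
p'(\psi)>0,\qquad
\mathbb E\log\frac{p'(\psi)}{p_a(\psi)}\ge-\omega,\qquad
\mathbb E\,p'(\mathcal Z)\le|a|+\omega.\tag{2}
$$

*Then, for every $f\in\mathcal H$, we have $\|\hat\alpha_f\|_0\le n$ almost surely and*

$$
\mathbb E\,(1+\tau)^{\|\hat\alpha_f\|_0}\le2\,|\mathcal C|\,e^{2\nu\omega}.
$$

The idea is to dilate the optimal mixture away from a codeword while keeping the transport rule fixed. This produces new target masses, and optimality makes the map from old to new masses injective. Each selected source contributes a factor $1+\tau$ to its Jacobian. For a good codeword, the rest of the Jacobian and the density of the masses lose little. An injective map cannot produce total probability above one, so targets that select many sources must be rare.

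### 3.4 Related Work

**Reweighting by optimal transport.** Redko et al. (2019) and Bigot et al. (2022) estimate proportions by minimizing a transport cost. Their analyses, like that of Turrisi et al. (2022), concern accuracy. We know of no earlier general bound on the support of the exact transport minimizer beyond the Carathéodory bound.

**Self-regularization of likelihood.** The nonparametric maximum likelihood estimator has a version with at most $n$ atoms (Lindsay, 1983). Polyanskiy and Wu (2020) improved this to $O(\log n)$ for univariate Gaussian mixtures with sub-Gaussian mixing. Han, Shen and Wu (2026) obtained polylogarithmic bounds for Gaussian mixtures in all dimensions. These results need no reweighting, and ours do not replace them.

The closest work is Jiang (2026), who proves polylogarithmic sparsity for a Gamma-reweighted Gaussian mixture likelihood. We owe to it the idea of combining Gamma weights with a change of variables. The present paper treats arbitrary transport costs, including exact transport, and gives matching rates for sources with finite smoothness or none.

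**Sparse approximation.** The codeword in Theorem 1 comes from Maurey's sampling argument (Pisier, 1981). The codeword in Theorem 2(b) combines interpolation with sampling of the remainder, as in Siegel and Xu (2024). For least squares with Gaussian noise, Stein's identity gives the expected dimension of the selected face (Meyer and Woodroofe, 2000), and this suggests the order $\sqrt{n\log J}$. Analysing a worst-case instance after a small random perturbation follows Spielman and Teng (2004).

## 4 Examples and Lower Bounds

**Rotated Gaussians.** The simulated domains of Turrisi et al. (2022) have Gaussian classes whose means rotate about an axis. Each class is an analytic family with $k=1$, since bounded complex means give an integrable envelope. For these source distributions and a binary class of VC dimension $V$, Theorem 2(a) gives $s=O(\log\nu+V)$. This holds for any number of angles and any class proportions.

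**Raw source samples.** Independent empirical measures typically have disjoint supports, so they do not overlap as measures. Entropic regularization at the scale of the sample spacing restores overlap on $\mathcal T$.

**Corollary 1.** *Let the source and target features lie in $[0,1]^d$, let $|\mathcal Y|=K$, and use the cost (1).*

*(a) Let each source be the empirical measure of $N$ independent draws from its own density, with values in $[1/M,M]$ relative to the uniform law on $\mathcal Z$. Suppose that*

$$
h_0:=\Big(\frac{12MK\log(2JKN/\eta)}{N}\Big)^{1/d}\le1,\qquad\gamma\ge4\beta d\,h_0 .
$$

*Then $s\le CM\sqrt{\nu\log(4JH/\eta)}$ with probability at least $1-2\eta$, where $C$ is absolute.*

*(b) For arbitrary sources and any $\gamma>0$, with probability at least $1-\eta$,*

$$
s\le C_dK\big((1+\beta/\gamma)\log\nu\big)^d+\frac{\log(H/\eta)}{\log\nu}.
$$

**Mixture likelihood.** Maximum likelihood is an entropic transport problem with Dirac sources, as observed by Rigollet and Weed (2018).

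**Corollary 2.** *Let $q_1,\dots,q_J$ be densities that are positive at the $x_i$. Let $\hat\alpha$ maximize $\sum_i b_i\log\sum_j\alpha_jq_j(x_i)$, with ties broken as above. Each of the following holds with probability at least $1-\eta$.*

*(a) If $q_j(x_i)\le B_0\,q_{j'}(x_i)$ for all $i,j,j'$, then $\|\hat\alpha\|_0\le19B_0^2\sqrt{\nu\log(4J/\eta)}$.*

*(b) If $q_j=q_{\theta_j}$ with $\theta_j\in[0,1]^k$, and $\|\theta\mapsto\log q_\theta(x_i)\|_{C^r}\le M$ for all $i$, then*

$$
\|\hat\alpha\|_0\le C_{k,r,M}\,\nu^{k/(2k+2r)}\log\nu+2\log(1/\eta).
$$

**Lower bounds.** The three rates are already attained on the real line.

**Theorem 4.** *Consider exact transport on $\mathbb R$ with squared distance cost and one label. Fix $k$ and $r$, let $n$ be large enough, and let $1\le\kappa\le\sqrt n$. In each of the cases (a)–(c), there are sources and target points such that, with probability at least $3/4$, every minimizer has at least the stated number of nonzero weights.*

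*(a) $c\sqrt{\nu\log J}$, for $J$ sources with density ratios at most $3$, whenever $n^2\le J\le e^{n^{1/4}}$.*

*(b) $c_{k,r}\,\nu^{k/(2k+2r)}$, for sources in an $(r,3)$-smooth family.*

*(c) $c_k\log^k\nu$, for sources in a $(1,2)$-analytic family.*

*Moreover:*

*(d) There are $n$ sources on $[0,1]$, with densities in $[\frac12,\frac32]$, such that for equal masses $b_i=1/n$ and any distinct target points, the unique minimizer gives weight $1/n$ to every source.*

Part (d) shows that sampling the target *locations* from a density cannot replace the random masses in Theorem 1. Some overlap is needed too: the sources $p_j=\delta_{x_j}$ at distinct target points give $\hat\alpha=b$.

## 5 Conclusion

Under random target weights, overlap alone limits the number of selected sources to order $\sqrt{\nu\log J}$. A smooth manifold of domains lowers the exponent, and an analytic one makes the number polylogarithmic.

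The bounds hold even when the target is drawn from the uniform mixture of all the sources. When $J$ is large, a zero weight therefore does not show that a source is irrelevant. A regularizer meant to use the labels of many similar sources has to spread the weights.

Two cases are not settled here: exact transport from raw source samples, and analytic families with exactly equal target masses. In particular, the experiments of Turrisi et al. (2022) use raw samples, no regularization and equal masses, so our theorems concern perturbations of that setting.

---

# Supplementary Material

Section A proves the coding bound. Section B derives the upper bounds from it, and Section C proves the lower bounds.

## A Proof of Theorem 3

Fix $f$. Let $w_1,\dots,w_n$ be independent Gamma variables with shape $\kappa$ and rate $\nu$. Their joint density is

$$
g(w)\propto e^{-\nu|w|}\prod_i w_i^{\kappa-1}.
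$$

We realize $b$ as $w/|w|$, which is independent of $|w|$. The sum $|w|$ has mean $1$ and variance $1/\nu\le1/8$, so Chebyshev's inequality gives

$$
\mathbb P\big(\tfrac12\le|w|\le2\big)\ge\tfrac12.\tag{3}
$$

In Steps 1–4 we assume $\gamma>0$, fix $t>0$, condition on $\xi$, and study

$$
\min_{\alpha\in\Delta^J}\ W_\gamma(p_\alpha,b)+t\,\xi\cdot\alpha.\tag{4}
$$

### Step 1. Optimality conditions

For a finite signed measure $p$, define

$$
F_p(\varphi)=\gamma\int\log\frac{\sum_i e^{(\varphi_i-c_i)/\gamma}}{\sum_i e^{-c_i/\gamma}}\,dp,
$$

and write $F_j=F_{p_j}$. This function is smooth in $\varphi$ and linear in $p$. Also $F_j(\varphi+u\mathbf 1)=F_j(\varphi)+u$ for real $u$. With $e_i$ the coordinate vectors, differentiation gives

$$
\partial_iF_p=\sum_{i'}p(\pi_i^\varphi\pi_{i'}^\varphi),\qquad
\nabla^2F_p=\frac1\gamma\sum_{i<i'}p(\pi_i^\varphi\pi_{i'}^\varphi)\,(e_i-e_{i'})(e_i-e_{i'})^\top.\tag{5}
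$$

If $p$ is positive on $\mathcal T$, the Hessian is therefore positive semidefinite at every $\varphi$, with kernel $\mathbb R\mathbf 1$.

Put $v_j=t\xi_j-\gamma\int\log\sum_i e^{-c_i/\gamma}\,dp_j$. The objective in (4) equals

$$
\max_\varphi\Big\{b\cdot\varphi-\sum_j\alpha_j\big(F_j(\varphi)-v_j\big)\Big\}.\tag{6}
$$

Indeed, $\pi^\varphi(z)$ minimizes $\sum_i\pi_i(c_i(z)-\varphi_i+\gamma\log\pi_i)$ over $\Delta^n$, so the objective is at least (6). The maximum is attained because $b>0$ and $F_j(\varphi)\ge\max_i\varphi_i-C$. At a maximizer, $\int\pi^\varphi\,dp_\alpha=b$, which gives equality.

Define

$$
\Sigma=\big\{(\varphi,a):\ a\in\mathbb R_+^J\setminus\{0\},\ F_j(\varphi)\le v_j\text{ for all }j,\text{ with equality if }a_j>0\big\},
$$

and $\Phi(\varphi,a)=\nabla F_{p_a}(\varphi)$. Note that $|\Phi(\varphi,a)|=|a|$.

The map $\Phi:\Sigma\to(0,\infty)^n$ is onto. Given $w$, maximize $b\cdot\varphi-\max_j(F_j(\varphi)-v_j)$, and add a constant to the maximizer so that $\max_j(F_j(\varphi)-v_j)=0$. The first-order condition gives $b=\sum_j\alpha_j\nabla F_j(\varphi)$ for some $\alpha\in\Delta^J$ supported on the active constraints. Take $a=|w|\alpha$. By (6), this $\alpha$ has objective value $b\cdot\varphi$, and every other weight vector has at least that value. So $\alpha$ solves (4).

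By Sard's theorem, for almost every $\xi$ and every $S\subset\{1,\dots,J\}$, the vector $(v_j)_{j\in S}$ is a regular value of $(F_j)_{j\in S}$. We fix such a $\xi$. At every point the gradients of the active constraints are then linearly independent, so there are at most $n$ of them.

### Step 2. The dilation is injective

Fix $\bar p\in\mathcal C$. Call $a$ *admissible* if $p'=(1+\tau)p_a-\tau\bar p$ is positive on $\mathcal T$. On the admissible part of $\Sigma$, define

$$
\Phi'(\varphi,a)=\nabla F_{p'}(\varphi)\in(0,\infty)^n.
$$

Suppose that $\Phi'(\varphi,a)=\Phi'(\tilde\varphi,\tilde a)=w'$, and let $\tilde p'$ correspond to $\tilde a$. By convexity, the two numbers

$$
F_{p'}(\tilde\varphi)-F_{p'}(\varphi)-w'\cdot(\tilde\varphi-\varphi),\qquad
F_{\tilde p'}(\varphi)-F_{\tilde p'}(\tilde\varphi)-w'\cdot(\varphi-\tilde\varphi)
$$

are nonnegative. The codeword cancels in their sum, which equals

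$$
(1+\tau)\Big[\sum_j a_j\big(F_j(\tilde\varphi)-v_j\big)+\sum_j\tilde a_j\big(F_j(\varphi)-v_j\big)\Big]\le0 .
$$

Both numbers therefore vanish, and (5) gives $\tilde\varphi-\varphi\in\mathbb R\mathbf 1$. Since $\max_j(F_j-v_j)=0$ at both points, $\tilde\varphi=\varphi$. Independence of the active gradients then gives $\tilde a=a$. Thus $\Phi'$ is injective.

The same argument with $\tau=0$ shows that $\Phi$ is a bijection. Write $(\varphi(w),a(w))$ for its inverse and $\sigma(w)=\|a(w)\|_0$. The map $a(\cdot)$ is homogeneous of degree one, so $\sigma(w)$ depends only on $b$.

### Step 3. Change of variables

For nonempty $S$, let $\Sigma_S$ be the part of $\Sigma$ where the active set and the support of $a$ both equal $S$. It is empty or a smooth manifold of dimension $n$. Its tangent space is $V\times\mathbb R^S$, where $V$ is the orthogonal complement of the columns of $A=(\nabla F_j(\varphi))_{j\in S}$. The rest of $\Sigma$ is a finite union of manifolds of smaller dimension, and its image under $\Phi$ is Lebesgue null.

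On $\Sigma_S$,

$$
d\Phi'(\dot\varphi,\dot a)=\nabla^2F_{p'}(\varphi)\,\dot\varphi+(1+\tau)A\dot a .
$$

This map is block triangular for the decomposition $\mathbb R^n=V\oplus V^\perp$. Its Jacobian is

$$
(1+\tau)^{|S|}\,\det(A^\top A)^{1/2}\,\det\big(\nabla^2F_{p'}|_V\big),
$$

where $|_V$ denotes restriction as a quadratic form. The last determinant is positive, because $\mathbf 1\cdot\nabla F_j=1$ implies $\mathbf 1\notin V$. The Jacobian of $\Phi$ is the case $\tau=0$.

Evaluate everything at $(\varphi(w),a(w))$, and write $w'=\Phi'(\varphi(w),a(w))$. Define

$$
R_{\bar p}(w)=(1+\tau)^{\sigma(w)}\,
\frac{\det(\nabla^2F_{p'}|_V)}{\det(\nabla^2F_{p_a}|_V)}\,
\frac{g(w')}{g(w)}
$$

if $a(w)$ is admissible, and $R_{\bar p}(w)=0$ otherwise. Apply the area formula on each $\Sigma_S$, first to $\Phi$ and then to $\Phi'$. Since $\Phi'$ is injective on the union of the admissible parts,

$$
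\mathbb E\,R_{\bar p}(w)\le\int g(w')\,dw'=1.\tag{7}
$$

### Step 4. Averaging over codewords

Fix $w$ outside the null set, with $\frac12\le|w|\le2$. Draw $\bar p$ as in (2) for $a=a(w)$, and let $\bar{\mathbb E}$ denote expectation over this draw alone. Call the numbers $p'(\psi)/p_a(\psi)$, for $\psi\in\mathcal T$, *ratios*. The logarithm of each ratio has mean at least $-\omega$.

By (5) and the Cauchy–Binet formula, $\det(\nabla^2F_p|_V)$ is a homogeneous polynomial of degree $n-\sigma(w)$ in the numbers $p(\pi_i^\varphi\pi_{i'}^\varphi)$, with nonnegative coefficients. The quotient of determinants in $R_{\bar p}$ is thus a convex combination of products of $n-\sigma(w)$ ratios. The coefficients of this combination do not depend on $\bar p$. Concavity of the logarithm gives

$$
\bar{\mathbb E}\log\frac{\det(\nabla^2F_{p'}|_V)}{\det(\nabla^2F_{p_a}|_V)}\ge-n\omega .
$$

Likewise, by (5), each $w_i'/w_i$ is a convex combination of ratios with coefficients independent of $\bar p$. Also $|w'|=p'(\mathcal Z)$. Since $\kappa\ge1$,

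$$
\bar{\mathbb E}\log\frac{g(w')}{g(w)}\ge-(\kappa-1)n\omega-\nu\omega .
$$

It follows that

$$
\sum_{\bar p\in\mathcal C}R_{\bar p}(w)\ \ge\ \exp\big(\bar{\mathbb E}\log R_{\bar p}(w)\big)\ \ge\ (1+\tau)^{\sigma(w)}e^{-2\nu\omega}.
$$

Integrate over the event in (3), which is independent of $\sigma(w)$, and use (7). This gives

$$
\mathbb E\,(1+\tau)^{\sigma(w)}\le2\,|\mathcal C|\,e^{2\nu\omega}.\tag{8}
$$

### Step 5. Passing to the limit

Now let $\gamma\ge0$. Let $\alpha_t$ be the solution of (4) constructed above, with regularization $\gamma$ if $\gamma>0$ and $t^2$ if $\gamma=0$. By the definition of $\mathcal T$, the bound (8) applies to every $\alpha_t$.

We have $0\le W_0-W_{t^2}\le t^2\log n$. Together with (6), this shows that $W(\alpha):=W_\gamma(p_\alpha,b)$ is convex and lower semicontinuous for every $\gamma\ge0$. Its minimizers form a nonempty compact convex set, on which $\xi\cdot\alpha$ almost surely has a unique minimizer $\hat\alpha_f$. Optimality of $\alpha_t$ gives

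$$
W(\alpha_t)+t\,\xi\cdot\alpha_t\le W(\hat\alpha_f)+t\,\xi\cdot\hat\alpha_f+t^2\log n .
$$

Hence $W(\alpha_t)\to\min W$ as $t\to0$, and $\xi\cdot\alpha_t\le\xi\cdot\hat\alpha_f+t\log n$. Along the sequence $t=1,\frac12,\frac13,\dots$ we get $\alpha_t\to\hat\alpha_f$ almost surely. Therefore

$$
\|\hat\alpha_f\|_0\le\liminf\|\alpha_t\|_0\le n,
$$

and Fatou's lemma transfers (8) to $\hat\alpha_f$. ∎

Markov's inequality and a union bound over the $H$ cost tuples now show that, with probability at least $1-\eta$,

$$
s\le\frac{\log(2|\mathcal C|H/\eta)+2\nu\omega}{\log(1+\tau)}.\tag{9}
$$

## B Proofs of the Upper Bounds

We use repeatedly that $s\le n\le\nu$, and that $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$.

### B.1 Proof of Theorem 1

Put $\Gamma=\log(4JH/\eta)$. If $B\Gamma>\nu$, the bound exceeds $n$. Otherwise take

$$
\tau=\frac18\sqrt{\frac{\Gamma}{B\nu}}\le\frac1{8B}.
$$

Let $\bar p=2p_j^\circ$ with probability $a_j/2$, and $\bar p=0$ with the remaining probability. Then $|\mathcal C|\le2J$.

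Fix $\psi\in\mathcal T$ and put $Y=\bar p(\psi)/p_a(\psi)$. Overlap gives $p_a(\psi)\ge p_j^\circ(\psi)/(2B)$, so $0\le Y\le4B$. Since $p_j^\circ\le p_j$, we have $\mathbb EY\le1$, and hence $\mathbb E(1-Y)^2\le1+4B\le5B$.

The ratio $p'(\psi)/p_a(\psi)=1+\tau(1-Y)$ is thus at least $\frac12$, and its logarithm has mean at least $-5B\tau^2$. Also $\mathbb E\,p'(\mathcal Z)\le|a|+2\tau\delta$. So (2) holds with $\omega=5B\tau^2+2\tau\delta$. By (9) and $\log(1+\tau)\ge\tau/2$,

$$
s\le\frac{2\Gamma}\tau+20B\nu\tau+8\nu\delta\le19\sqrt{B\nu\Gamma}+8\nu\delta .\qquad∎
$$

### B.2 Proof of Theorem 2(a)

**Lemma 1.** *Let $\ell_1,\dots,\ell_J$ be signed measures with $\|\ell_j\|\le\nu$, spanning a space of dimension at most $m$. Let $\lambda$ be a measure of mass at most $\nu^{-2}$ such that $|p_j(\psi)-\ell_j(\psi)|\le\lambda(\psi)$ for all $j$ and all $\psi\in\mathcal T$. Then, with probability at least $1-\eta$,*

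$$
s\le5m+7+\frac{\log(H/\eta)}{\log\nu}.
$$

*Proof.* We may assume $m\le n$. Choose an Auerbach basis $(\mu_l)$ of the span. Thus $\|\mu_l\|=1$, and every coordinate of a vector is bounded by its norm.

The coordinates of $\sum_j a_j\ell_j$ lie in $[-2\nu,2\nu]$. Round them towards zero to multiples of $\nu^{-3}$, and call the resulting measure $\tilde\ell$. There are at most $(4\nu^4+1)^m\le\nu^{5m}$ possible results. Set

$$
\lambda'=2\lambda+\nu^{-3}\sum_l|\mu_l|,\qquad\bar p=\tilde\ell-\lambda',
$$

where $|\mu_l|$ is the variation measure. Then $0\le(p_a-\bar p)(\psi)\le2\lambda'(\psi)$ on $\mathcal T$. As $1$ is a sum of members of $\mathcal T$, this gives $(p_a-\bar p)(\mathcal Z)\le6\nu^{-2}$.

Take $\tau=\nu-1$. All ratios $p'(\psi)/p_a(\psi)$ are at least $1$, so (2) holds with $\omega=6/\nu$. Apply (9), noting that $2e^{12}\le8^7\le\nu^7$. ∎

To prove the theorem, we may assume $K\le n$. Divide $[0,1]^k$ into $\lceil1/\rho\rceil^k$ equal cubes, each of half-width at most $\rho/2$.

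Fix one family, with envelope $\lambda_0$, and one cube. Truncate the Taylor series of $p_\theta(\psi)$ at the centre of the cube to degree less than $P$ in each coordinate. By Cauchy's estimates, the error on the cube is at most $k2^{k-P}\lambda_0(\psi)$.

Let $\ell_\theta$ be the tensor interpolant of $\theta\mapsto p_\theta$ at $P^k$ Chebyshev nodes of the cube. The univariate Lebesgue constant is at most $1+\frac2\pi\log P\le P$. Therefore

$$
\|\ell_\theta\|\le P^k,\qquad
|p_\theta(\psi)-\ell_\theta(\psi)|\le(1+P^k)\,k2^{k-P}\lambda_0(\psi).
$$

Choose $P=\lceil C_k\log(M\nu)\rceil$ so that $KM(1+P^k)k2^{k-P}\le\nu^{-2}$. Define $\ell_j$ by averaging $\ell_\theta$ against the mixing measure of source $j$. These measures lie in the span of $m=K\lceil1/\rho\rceil^kP^k$ nodal measures.

If $m>n$, then $s\le m$. Otherwise $\|\ell_j\|\le P^k\le\nu$, and Lemma 1 applies with the sum of the $K$ scaled envelopes. ∎

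### B.3 Proof of Theorem 2(b)

Constants here depend only on $k,r,M$. We may assume that $\nu$ is large, since $s\le\nu$. Write $p_j=p_{\theta_j}$, and let $p_*$ be a fixed member of the family.

For a signed measure $\mu$, write $\mu=O(u)$ if $|\mu(\psi)|\le Cu\,p_*(\psi)$ on $\mathcal T$. This implies $|\mu(\mathcal Z)|\le Cu$. Smoothness gives $p_a(\psi)\ge p_*(\psi)/(2M)$ when $|a|\ge\frac12$.

Put $h=1/\lceil\nu^{1/(2k+2r)}\rceil$ and $m=h^{-k}\le\nu$. Divide $[0,1]^k$ into $m$ cubes of side $h$. On each cube, interpolate $\theta\mapsto p_\theta$ with degree $\lceil r\rceil-1$ in each coordinate, using a rescaled copy of a fixed tensor grid. This gives

$$
p_\theta=\ell_\theta+\epsilon_\theta,\qquad\epsilon_\theta=O(h^r),
$$

where $\ell_\theta$ is a combination of nodal measures with bounded coefficients.

We construct the codeword in three steps.

1. Move each $\theta_j$ to a nearest point $\theta_j'$ of a grid of mesh $\nu^{-2/\min(r,1)}$. This changes $p_a$ by $O(\nu^{-2})$.
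2. Round the at most $Cm$ nodal coefficients of $\sum_j a_j\ell_{\theta_j'}$, and the number $|a|$, to multiples of $\nu^{-3}$. Call the results $\tilde\ell$ and $\tilde a$.
3. Draw $j_1,\dots,j_m$ independently from $a/|a|$, and set $\bar p=\tilde\ell+\frac{\tilde a}{m}\sum_{l=1}^m\epsilon_{\theta'_{j_l}}$.

The number of possible codewords is at most $\nu^{Cm}$, whatever $J$ is. Moreover,

$$
p_a-\bar p=\Big(\sum_j a_j\epsilon_{\theta_j'}-\frac{|a|}m\sum_{l=1}^m\epsilon_{\theta'_{j_l}}\Big)+O(\nu^{-2}).
$$

The term in parentheses is an average of $m$ independent centred terms, each $O(h^r)$. Hence $y=(p_a-\bar p)(\psi)/p_a(\psi)$ satisfies

$$
|y|\le\tfrac12,\qquad|\mathbb Ey|\le C\nu^{-2},\qquad\mathbb Ey^2\le C\big(h^{2r}/m+\nu^{-4}\big).
$$

Also $\mathbb E(p_a-\bar p)(\mathcal Z)\le C\nu^{-2}$. So (2) holds with $\tau=1$ and $\omega=C(h^{2r+k}+\nu^{-2})$. Since $\nu h^{2r+k}\le m$, (9) gives $s\le Cm\log\nu+2\log(H/\eta)$. ∎

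### B.4 Proof of Corollary 1

**(a)** Put $h=1/\lfloor1/h_0\rfloor\in[h_0,2h_0]$. Partition $\mathcal Z$ into cells, each a cube of side $h$ with one label. There are at most $KN$ cells.

For each source, the expected count in a cell is at least $Nh^d/(MK)\ge12\log(2JKN/\eta)$. By Chernoff's bound, with probability at least $1-\eta$ all counts lie between one half and three halves of their means. On this event, the masses that two sources give to a cell differ by a factor of at most $3M^2$.

Within a cell, each $c_i$ varies by at most $2\beta dh\le\gamma$. So each $\pi_i^\varphi$ varies by a factor of at most $e^2$, and each $\psi\in\mathcal T$ by a factor of at most $e^4$. The sources therefore $(3e^4M^2,0)$-overlap. Apply Theorem 1 conditionally on the samples.

**(b)** Every source is a mixture of members of the $K$ families $\theta\mapsto\delta_{(\theta,y)}$. For fixed $y$,

$$
\pi_i^\varphi(\theta,y)=\frac{A_ie^{2\beta\theta\cdot x_i/\gamma}}{\sum_lA_le^{2\beta\theta\cdot x_l/\gamma}},
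$$

with positive $A_i$ that do not depend on $\theta$.

Take $\rho=\min\{1,\gamma/(16\beta d)\}$, and divide $[0,1]^d$ into $\lceil1/\rho\rceil^d$ equal cubes. A complex $\theta$ within distance $\rho$ of $[0,1]^d$ is within $2\rho$ of the centre $\theta_0$ of some cube. Each exponent then differs from its value at $\theta_0$ by at most $\frac14$ in modulus. So the denominator does not vanish, and $|\pi_i^\varphi(\theta,y)|\le2\pi_i^\varphi(\theta_0,y)$.

Each family is thus $(\rho,M)$-analytic, with $\lambda=4\sum_{\theta_0}\delta_{(\theta_0,y)}$ and $M=4\lceil1/\rho\rceil^d$. If $M>4n$, the claim follows from $s\le n$. Otherwise it follows from Theorem 2(a). ∎

### B.5 Proof of Corollary 2

Take $\gamma=1$, $p_j=\delta_j$ and $c_i(j)=-\log q_j(x_i)$. Write $q_\alpha=\sum_j\alpha_jq_j$. Minimizing over couplings $P$ of $\alpha$ and $b$, the log-sum inequality gives

$$
W_1(p_\alpha,b)=\min_P\sum_{j,i}P_{ji}\log\frac{P_{ji}}{\alpha_jq_j(x_i)}\ \ge\ \sum_i b_i\log\frac{b_i}{q_\alpha(x_i)}.
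$$

Equality holds if $P_{ji}=b_i\alpha_jq_j(x_i)/q_\alpha(x_i)$ has row sums $\alpha_j$. The first-order conditions ensure this at every likelihood maximizer. The two problems therefore have the same solutions.

Here $\pi_i^\varphi(j)=q_j(x_i)e^{\varphi_i}/\sum_lq_j(x_l)e^{\varphi_l}$. In case (a), the sources $(B_0^4,0)$-overlap, and Theorem 1 applies.

In case (b), take $\mathcal Z=[0,1]^k$ and $p_\theta=\delta_\theta$. Each function $\theta\mapsto q_\theta(x_i)e^{\varphi_i}$ has $C^r$ norm at most a constant times its minimum. This property passes to sums with the same constant, and to products and reciprocals with a larger one. It therefore holds uniformly on $\mathcal T$, and Theorem 2(b) applies. ∎

## C Proof of Theorem 4

### A common construction for (a)–(c)

Spread the $n$ target points as evenly as possible over $m\le n$ distinct sites. Let $\lambda_l\ge1/(2m)$ be the fraction of points at site $l$, and write the random mass of that site as $\lambda_l(1+\zeta_l)$. Then $\lambda\cdot\zeta=0$ and $\mathbb E\zeta_l^2\le1/(\nu\lambda_l)\le2m/\nu$. By Markov's inequality,

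$$
\mathbb P\big(\|\zeta\|_2\le4m/\sqrt\nu\big)\ge7/8.\tag{10}
$$

For $h\in\mathbb R^m$ with $\|h\|_\infty\le\frac14$, let $p[h]$ give mass $\lambda_l(1+h_l-\lambda\cdot h)$ to site $l$. Its density relative to $\lambda$ lies in $[\frac12,\frac32]$. Our sources will be $p_j=p[h_j]$.

If $\zeta\in\operatorname{conv}\{h_j\}$, the minimal cost is zero and every minimizer reproduces the target exactly. The vector of site masses has a density on $\Delta^m$, so almost surely it is not a mixture of fewer than $m$ sources. It remains to make the convex hull contain $\zeta$ with probability at least $3/4$.

### Part (a)

We use the following consequence of Litvak et al. (2005, Theorem 4.2). There are absolute constants $c_0,C_0>0$ such that, for $C_0m\le J'\le2^m$, some $J'$ vectors in $\{-1,1\}^m$ have a symmetric convex hull that contains

$$
\big\{u:\ \|u\|_\infty\le c_0,\ \|u\|_2\le c_0\sqrt{\log(J'/m)}\big\}.
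$$

Take $J'=\lfloor J/2\rfloor$ and $m=\lfloor c\sqrt{\nu\log J}\rfloor\le n^{7/8}$. For large $n$ these lie in the required range, and $\log(J'/m)\ge\frac13\log J$. Let the $h_j$ be these sign vectors and their negatives, divided by $4$. Repeat one of them if $J$ is odd.

For small $c$, (10) gives the required Euclidean bound on $4\zeta$. Each $1+\zeta_l$ is a ratio of two mean-one Gamma variables with shapes at least $n^{1/8}/2$. Chernoff's bound and a union bound then give $\|4\zeta\|_\infty\le c_0$ with probability at least $7/8$ for large $n$. Both events hold with probability at least $3/4$.

### Part (b)

Let $m$ be a power of two. Let the $2m$ vectors $h_j$ be the rows of a Hadamard matrix and their negatives, multiplied by $u=c_1m^{-r/k}$. By orthogonality and the Cauchy–Schwarz inequality, their convex hull contains the Euclidean ball of radius $u$. By (10), it suffices that $4m/\sqrt\nu\le u$. This permits $m\asymp\nu^{k/(2k+2r)}$, which is at most $n$.

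Choose $2m$ rescaled copies $\chi_j$ of a smooth bump of height one, with disjoint supports in $[0,1]^k$ and widths of order $m^{-1/k}$. Put $h(\theta)=\sum_j\chi_j(\theta)h_j$. For small $c_1$, each coordinate of $h$ has $C^r$ norm at most $\frac14$. The family $p[h(\theta)]$ is then $(r,3)$-smooth and contains the sources.

### Part (c)

Index $m=P^k$ sites by $l\in\{1,\dots,P\}^k$. Put

$$
\chi_l(\theta)=\prod_{t=1}^k\cos(2\pi l_t\theta_t),\qquad
h(\theta)_l=u\,\chi_l(\theta),\qquad u=\tfrac14e^{-2\pi kP}.
$$

We have $|h(\theta)_l|\le\frac14$ whenever all $|\operatorname{Im}\theta_t|\le1$. So the family $p[h(\theta)]$ is $(1,2)$-analytic.

Take the sources at the points of the grid $\{0,\dots,2P\}^k/(2P+1)$. On this grid the $\chi_l$ are orthogonal, with mean zero and mean square $2^{-k}$. The weights

$$
\alpha_\theta=(2P+1)^{-k}\Big(1+\frac{2^k}u\sum_l\zeta_l\,\chi_l(\theta)\Big)
$$

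therefore sum to one and satisfy $\sum_\theta\alpha_\theta h(\theta)=\zeta$. They are nonnegative if $2^k\|\zeta\|_1\le u$. On the event in (10), $\|\zeta\|_1\le4m^{3/2}/\sqrt\nu$. The condition thus holds for large $n$ with $P=\lfloor c\log\nu\rfloor$ and a small $c=c(k)$.

### Part (d)

Choose a smooth even function $\chi$ supported in $(-\frac12,\frac12)$, with $\chi(0)\ne0$, $\int\chi=0$ and $|\chi'|\le\frac12$. Put $h_j(z)=\chi'(nz-j)$ for $1\le j<n$. Give source $j<n$ the density $1+h_j$ on $[0,1]$, and give source $n$ the density $1-\sum_{j<n}h_j$. The supports of the $h_j$ are disjoint, so all these densities lie in $[\frac12,\frac32]$.

Order the target points as $x_1<\dots<x_n$. We can choose $\varphi$ so that, for $z\in[0,1]$, the minimum

$$
U(z)=\min_i\big[(z-x_i)^2-\varphi_i\big]
$$

is attained at index $i$ exactly when $z\in I_i=[\frac{i-1}n,\frac in]$. Inside $I_i$ we have $U'(z)=2z-2x_i$.

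The function $\chi$ has zero integral on each half-line, and $\int z\chi(z)\,dz=0$. Integration by parts therefore gives $\int Uh_j=0$ for every $j$. For every $\alpha$,

$$
W_0(p_\alpha,b)\ge\int U\,dp_\alpha+\frac1n\sum_i\varphi_i=\int_0^1U\,dz+\frac1n\sum_i\varphi_i .
$$

The right side does not depend on $\alpha$. Equality holds exactly when some coupling sends each $I_i$ to $x_i$, that is, when $p_\alpha(I_i)=1/n$ for all $i$. Finally, for $1\le j<n$,

$$
p_\alpha\big([0,j/n]\big)=\frac jn+\frac{(\alpha_j-\alpha_n)\chi(0)}n .
$$

So equality holds if and only if all the $\alpha_j$ are equal. ∎
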